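\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hx}{\hat{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Price of a Larger Noise Budget:\\ A Quasi-Polynomial Barrier for $L_0$-Robust Sparse Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bafna, Murtagh and Vyas showed that a signal with $k$ significant coefficients, in any orthonormal basis with entries $O(1/\sqrt n)$, can be recovered efficiently from $t$ adversarial corruptions when $kt$ is a small multiple of $n$. We prove that, under the randomized Exponential Time Hypothesis, handling every $kt<n$ requires time $n^{\Omega(\log n)}$. This holds for bases with entries at most $(1+o(1))/\sqrt n$, and for signals that are uniquely determined and would remain so under $\Omega(n)$ corruptions. It holds even if the decoder may use any constant multiple of $k$ coefficients and discard $\Omega(n)$ coordinates. The bound is tight: at inverse-polynomial precision, time $n^{O(\log n)}$ suffices whenever $kt=O(n)$.
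\end{abstract}

\section{Introduction}

An attacker who controls a few pixels of an image can often choose the label that a classifier gives it. One defense is to repair the image before classifying it. Bafna, Murtagh and Vyas \cite{BMV} analyzed such a repair for signals that are close to $k$-sparse in a known basis. Their theorem asks only that the basis be orthonormal and \emph{flat}, meaning that its entries are $O(1/\sqrt n)$. For every such basis, iterative hard thresholding corrects $t$ arbitrary corruptions, as long as $t$ is a small multiple of $n/k$.

The usual reason to stop near $n/k$ is that two sparse signals can then produce the same corrupted observation. But this reason concerns only ambiguous inputs. A defender would be content with an algorithm that recovers the signal whenever the observation determines it, or that returns any sparse explanation of the observation. Information theory rules out neither.

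In this work we show that both run into a computational barrier just before $kt$ reaches $n$. The barrier has the following features:
\begin{itemize}
\item \textbf{It is not caused by ambiguity.} Each hard signal differs from every other $k$-sparse signal in $\Omega(n)$ coordinates. Exhaustive search could protect it from $\Omega(n)$ corruptions, yet fewer than $n/k$ defeat efficient algorithms.
\item \textbf{It survives relaxation.} The decoder may use $Ck$ coefficients for any constant $C$, declare $\Omega(n)$ coordinates corrupt, and leave an inverse-polynomial residual.
\item \textbf{It is tight.} The lower bound is $n^{\Omega(\log n)}$, and we give an $n^{O(\log n)}$ algorithm for every flat basis and every $kt=O(n)$.
\end{itemize}

Section~\ref{sec:overview} states the results and compares them with earlier work. Section~\ref{sec:proof} proves the lower bound. Section~\ref{sec:ext} extends it to a transform that is fixed in advance, and gives the matching algorithm.

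\paragraph{Notation} We write $\|\cdot\|$ for the $L_2$ norm, $\dist$ for $L_2$ distance, $\|v\|_0$ for the number of nonzero entries of $v$, and $\one_i$ for the $i$th standard basis vector. The vector $\tail_s(v)$ is $v$ with its $s$ entries of largest modulus set to zero. As in \cite{BMV}, $\M_{k,t}$ is the set of pairs $(a,e)$ with $\|a\|_0\le k$ and $\|e\|_0\le t$. For an orthonormal matrix $F$ we put $\alpha=\alpha(F)=\max_{i,j}|F_{ij}|$. The \emph{residual} of $(a,e)$ for an observation $y$ is $\|y-F^{-1}a-e\|$. The Hadamard matrix $H$ has entries $(-1)^{i\cdot j}/\sqrt n$, with $i,j\in\F_2^{\log n}$. It is rational when $n$ is a power of $4$, and $H=H^{\top}=H^{-1}$. The $s$th largest singular value is $\sigma_s$, and $\log$ has base $2$.

\section{Overview}\label{sec:overview}

\subsection{Hardness of $L_0$-Robust Sparse Transforms}

\paragraph{Problem Setup:} We make the decoder's task easy in several ways, which only strengthens a lower bound. Fix an integer $C\ge1$. The vector $\beta$ below plays the role of the tail of an approximately sparse signal.

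\begin{problem}[Main Problem]\label{prob:main}
The input is an orthonormal $n\times n$ matrix $F$, integers $k,t$, and a vector $y$. It is promised that $y=F^{-1}\hx+e+\beta$, where $(\hx,e)\in\M_{k,t}$, $\|(\hx,e)\|\le n$ and $\|\beta\|\le n^{-3}$. Find a pair $(a,e')$ with residual at most $n^{-2}$ such that
\[\|a\|_0\le Ck,\qquad \|e'\|_0\le\max(t,\,n/10^4).\]
\end{problem}

Call an instance \emph{isolated} if $\beta=0$ and every $(a,e')\in\M_{k,\,n/10^4}$ with residual $\rho\le n^{-2}$ satisfies $\|a-\hx\|\le n\rho$. Taking $\rho=0$ shows that the signal $F^{-1}\hx$ then differs from every other signal with $k$ coefficients in more than $n/10^4-t$ coordinates.

The randomized Exponential Time Hypothesis (ETH) says that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$. Our hard instances are rational and have bit length bounded by a fixed polynomial in $n$, so we measure time in terms of $n$.

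\paragraph{Related Work:} The uncertainty principle of Donoho and Stark \cite{DS} and Elad and Bruckstein \cite{EB} says that $F^{-1}a+e\ne0$ for all nonzero $(a,e)\in\M_{k,t}$ when $\alpha^2kt<1$. Hence decompositions are unique when $4\alpha^2kt<1$; see \cite{SKPB}. The efficient recovery guarantees of \cite{BMV,DH} require $\alpha^2kt$ to be a small constant. Uniqueness for all inputs is not needed for efficiency, though. For the DFT, Dragotti and Lu \cite{DL} find all exact decompositions with $kt<n/2$ in polynomial time. The number of sparse decompositions is studied in \cite{AGNR}.

For unrestricted dictionaries, sparse approximation is NP-hard \cite{Nat}, and it stays hard when the sparsity is relaxed \cite{FKT}. Those reductions do not give incoherent dictionaries. The closest lower bound we know is due to \c{C}ivril \cite{Civ}. Assuming that Unique Games is not in P, he rules out constant-factor approximation of the best $s$-term residual at coherence $s^{-1+\epsilon}$, for algorithms that output $s$ terms. He asks whether an exact solution can be found under the sole assumption of coherence $O(1/s)$. The case $\gamma=1/2$ of our theorem gives a negative answer under randomized ETH, at coherence $(2+o(1))/s$. It does so for a union of two orthonormal bases, and for algorithms that output any constant multiple of $s$ terms.

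\paragraph{Our Techniques:} Indicators of subspaces of $\F_2^{\log n}$ meet the uncertainty principle for $H$ with equality. There are $2^{\Theta(\log^2n)}$ of them, a fact used in \cite{BLLMR} to prove sampling lower bounds. So one subspace can store an assignment to $\Theta(\log^2 n)$ variables.

We build an affine space $\A$ that contains the indicators of the subspaces storing satisfying assignments. If the formula is unsatisfiable, $\A$ stays away from all sparse vectors. We then compose $H$ with a random reflection that fixes the directions of $\A$. This barely changes the entries of $H$, but it makes $F^{-1}a-Ha$ a fingerprint of the coset of $a$. The observation is built from the fingerprint of $\A$, which can be computed without knowing a satisfying assignment.

Several ingredients of $\A$ have precedents. Reductions of size $2^{O(\sqrt N)}$ are the standard route to quasi-polynomial hardness \cite{AIM}. Lin \cite{Lin} uses Hadamard encodings of blocks of a witness. Consistent signed marginals are the super-assignments of \cite{DKRS}. Our rounding of short lists is in the spirit of Barto and Kozik \cite{BK} and of flat extensions of moment matrices \cite{CF}.

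\begin{theorem}[Main Theorem]\label{thm:main}
Assume randomized ETH. For every integer $C\ge1$ and rational $\gamma\in(0,1/2]$ there is $c>0$ with the following property. Consider the isolated instances of Problem~\ref{prob:main} with
\[\alpha\le(1+n^{-1/9})/\sqrt n\qquad\text{and}\qquad n^\gamma/4\le k\le n^\gamma.\]
\begin{enumerate}
\item No bounded-error algorithm solves all those with $\alpha^2kt<1$ in time $O(n^{c\log n})$.
\item For each sufficiently small constant $\epsilon>0$, no bounded-error algorithm solves all those with $\alpha^2kt\le1-\epsilon$ in time $O(n^{c\log(1/\epsilon)})$.
\end{enumerate}
Both bounds also hold for the task of finding any vector $a$ with $\|a-\hx\|\le\|\hx\|/10$.
\end{theorem}

Since $\alpha\ge1/\sqrt n$, all these instances have $kt<n$. They have no tail, so an error bound proportional to the tail, as in \cite{BMV}, would force recovery to any desired accuracy. The theorem excludes even ten percent accuracy. Its second part shows that the exponent of the running time must already grow without bound as $kt/n$ approaches $1$.

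The theorem concerns the class of all flat transforms, which is the class treated in \cite{BMV}. Our matrices are entrywise close to $H$, but we make no claim about $H$, the DFT or the DCT themselves. Isolation is a property of the hard inputs, and we do not claim that every input is unambiguous for these matrices.

\subsection{Transforms Known in Advance}

A defender chooses a transform once and can preprocess it at leisure. This does not remove the barrier. Non-uniform ETH says that, for some $\delta>0$, 3-SAT has no circuits of size $O(2^{\delta N})$.

\begin{theorem}\label{thm:fixed}
Assume non-uniform ETH and fix $C$. There are triples $(F_n,k_n,t_n)$, for infinitely many $n$, with $\alpha(F_n)\le(1+n^{-1/9})/\sqrt n$ and $\alpha(F_n)^2k_nt_n<1$, such that Problem~\ref{prob:main}, with $y$ as its only input, has no circuits of size $O(n^{(\log n)^{0.99}})$.
\end{theorem}

\subsection{Tightness of the Lower Bound}

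\begin{theorem}\label{thm:alg}
Let $F\in\mathbb C^{n\times n}$ be orthonormal with $\alpha^2kt\le K$, where $K\ge1$. Let $y=F^{-1}\hx+e+\beta$ with $(\hx,e)\in\M_{k,t}$, $\|(\hx,e)\|\le\Delta$ and $\|\beta\|\le\tau$, for given $\Delta\ge\tau>0$. With
\[n^{O(K^2\log n+K\log(\Delta/\tau))}\]
arithmetic operations one can list pairs in $\M_{k,t}$, one of which is within distance $400\tau$ of $(\hx,e)$.
\end{theorem}

The listed pair of least residual has residual at most $(400\sqrt2+1)\tau\le600\tau$. So for constant $K$ and $n\ge600$, Problem~\ref{prob:main} can be solved in time $n^{O(\log n)}$, even with $C=1$. The exponent in the first part of Theorem~\ref{thm:main} is therefore optimal up to a constant factor.

\section{Proof of Main Result}\label{sec:proof}

Throughout this section $C$ and $\gamma$ are fixed, and $n$ is a sufficiently large power of $4$. We use two published results.

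\begin{theorem}[\cite{CIKP}]\label{thm:unique}
Under randomized ETH there is $\delta>0$ such that no bounded-error algorithm decides 3-SAT in time $O(2^{\delta N})$, even on formulas with at most one satisfying assignment.
\end{theorem}

\begin{theorem}[\cite{DG}, Lemma 2.2]\label{thm:jl}
Let $\Pi$ be the orthogonal projection onto a uniformly random $r$-dimensional subspace of $\R^d$, with $r<d$. For a fixed $u\ne0$, let $Q=(d/r)\|\Pi u\|^2/\|u\|^2$. Then $\exp(r(1-\kappa+\ln\kappa)/2)$ bounds $\Pr[Q\le\kappa]$ for $0<\kappa<1$, and bounds $\Pr[Q\ge\kappa]$ for $\kappa>1$.
\end{theorem}

We first show how to hide an affine space in a flat transform.

\begin{lemma}[Embedding]\label{lem:embed}
Let $L\subseteq\R^n$ be a rational subspace supported on a set of at most $n^{3/4}$ coordinates. From $L$ one can sample in polynomial time a rational orthonormal matrix $F$ such that $F^{-1}a-Ha$ takes a single value $y_\A$ on each translate $\A$ of $L$. For any family of at most $n^{\log n}$ translates fixed in advance, the following hold with probability $1-o(1)$.
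\begin{enumerate}
\item $\alpha(F)\le(1+n^{-1/9})/\sqrt n$.
\item For every $\A$ in the family and every $(a,e)\in\M_{C\sqrt n,\,n/10^4}$,
\[\dist(a,\A)\le\sqrt n\,\|y_\A-F^{-1}a-e\|.\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ project onto $L^\perp$, which has dimension $d\ge n/2$. Put $s=C\sqrt n$ and $r=\sqrt n\log^2n$. Let $\Pi$ project onto a uniformly random $r$-dimensional subspace $W$ of $L^\perp$, so that $\Pi=\Pi P$. Define
\[F=(I-2\Pi)H.\]
This matrix is orthonormal, and $F^{-1}a-Ha=-2H\Pi a$ is constant on each translate of $L$. We prove three estimates, each by applying Theorem~\ref{thm:jl} to vectors $Pu$ in $L^\perp$.

\emph{(a) Entries.} Take the $2n^2$ vectors $u=H\one_i\pm\one_j$. With probability $1-o(1)$, all those with $Pu\neq0$ have $|Q-1|\le(\log n)/\sqrt r$. By polarization,
\[\Big|(H\Pi)_{ij}-\frac rd(HP)_{ij}\Big|\le\frac{\sqrt r\log n}{d}.\]
The vector $P\one_j$ is $\one_j$ minus a vector of $L$ of norm at most $1$. Thus $\|P\one_j\|_1\le1+n^{3/8}$, and $|(HP)_{ij}|\le(1+n^{3/8})/\sqrt n$. It follows that $|(H\Pi)_{ij}|=O(n^{-5/8}\log^2n)$.

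\emph{(b) Sparse combinations are far from $W$.} For $|S|=s$ and $|T|=\lfloor n/10^4\rfloor$, let $U=\R^S+H\R^T$. Choose a $\frac12$-net of size at most $5^{|S|+|T|}$ in the unit sphere of each such $U$. The total number of net points is at most
\[(5n)^s\,(5\cdot10^4\,\mathrm e)^{n/10^4}\le\exp(n/256).\]
Taking $\kappa=d/(16r)$ shows that a net point has $\|\Pi u\|\ge1/4$ with probability at most $\exp(-d/64)\le\exp(-n/128)$. So with probability $1-o(1)$,
\[\|\Pi u\|\le\tfrac12\|u\|\qquad\text{for all such $U$ and all $u\in U$.}\]

\emph{(c) $W$ detects distance from $\A$.} Fix a point $a_\A$ in each translate of the family. For $|S|=s$, choose a $\frac18$-net of size at most $17^{s+1}$ in the unit sphere of $P(\R^S+\R a_\A)$. A net point has $Q\notin[1/2,2]$ with probability at most $2\exp(-r/12)$. There are at most $n^{\log n}n^s17^{s+1}=\exp(o(r))$ net points, so with probability $1-o(1)$ none is exceptional. On each of these spheres, $\sqrt{d/r}\,\|\Pi u\|$ is then at most $\frac87\sqrt2$, and hence at least $\frac1{\sqrt2}-\frac{\sqrt2}7>\frac12$. In particular,
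\[\|\Pi u\|\ge2n^{-1/2}\|Pu\|\qquad\text{for all }u\in\R^S+\R a_\A.\]

To make $F$ rational, generate $W$ as the column span of $PG$, with $G$ an $n\times r$ standard Gaussian matrix. The least singular value of $PG$ is at least $1$ with probability $1-o(1)$. So rounding $G$ to $O(\log n)$ bits moves $\Pi$ by at most $1/n$ in operator norm, and it keeps $W$ inside $L^\perp$. After rounding, (a) still holds, (b) holds with $\frac34$ in place of $\frac12$, and (c) holds with $n^{-1/2}$ in place of $2n^{-1/2}$.

The first conclusion follows from (a), since $F^{-1}=H-2H\Pi$. By (b), every $w\in W$ is at distance at least $\sqrt{1-9/16}\,\|w\|\ge\|w\|/2$ from every $U$. Therefore
\[
\|F^{-1}a+e-y_\A\|=\|(a+He)-2\Pi(a-a_\A)\|\ge\|\Pi(a-a_\A)\|\ge n^{-1/2}\|P(a-a_\A)\|.
\]
As $\|P(a-a_\A)\|=\dist(a,\A)$, this is the second conclusion.
\end{proof}

Next we build the affine space. Define the constants
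\[D=4C,\qquad \ell=D^2,\qquad m=16(D+1)^23^\ell,\qquad g=2\ell m.\]
Let $\varphi$ be a 3-CNF whose variables are split into $R$ blocks of $b$ variables each, where
\begin{equation}\label{eq:size}
2^{2bg}\le n^{\gamma/10},\qquad 2^{Rg}\le n^{1/4}.
\end{equation}
Identify the assignments to a block with the field $\Sigma=\F_{2^b}$. A set $Z\subseteq[R]$ of blocks may be pinned to values $z\in\Sigma^Z$. A \emph{solution} is a satisfying assignment $\pi\in\Sigma^R$ that extends $z$. Pinning is needed only for Theorem~\ref{thm:fixed}.

Put $p=\lfloor\gamma\log n\rfloor$ and $q=\log n-p$, and index coordinates by $(v,w)\in\F_2^p\times\F_2^q$. Read the first $2bg$ bits of $v$ as $\eta_1,\dots,\eta_g\in\F_2^{2b}$. Read the first $Rg$ bits of $w$ as $w_1,\dots,w_R\in\F_2^g$, and call its other bits padding. We call $a(v,\cdot)$ a \emph{fiber} of $a\in\R^n$. For $u\in\Sigma$ let
\[\psi(u)=(u,u^3)\in\F_2^{2b},\qquad h_v(u)=\big(\eta_j\cdot\psi(u)\big)_{j\le g}\in\F_2^g.\]
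For an assignment $\pi$, let $w_\pi(v)=(h_v(\pi_1),\dots,h_v(\pi_R),0)\in\F_2^q$, and let $a_\pi$ be the indicator of the graph of $w_\pi$. The map $w_\pi$ is linear in $v$. So its graph is a subspace, $Ha_\pi$ is supported on the annihilator of that subspace, and
\begin{equation}\label{eq:comb}
\|a_\pi\|_0=2^p,\qquad\|Ha_\pi\|_0=2^q.
\end{equation}

For $I\subseteq[R]$ we regard $\mu\in\R^{\Sigma^I}$ as a signed measure. We write $h_v\mu$ for its image under $(u_i)_{i\in I}\mapsto(h_v(u_i))_{i\in I}$.

\begin{definition}\label{def:A}
Let $\A$ be the set of $a\in\R^n$ for which there are $\mu_I\in\R^{\Sigma^I}$, for all $I\subseteq[R]$ with $|I|\le\ell$, such that:
\begin{enumerate}
\item[(i)] $\mu_\emptyset=1$, and $\mu_I$ is the marginal of $\mu_J$ whenever $I\subseteq J$.
\item[(ii)] $\mu_I(u)=0$ if $u$ falsifies a clause whose variables all lie in the blocks of $I$. If $I\subseteq Z$, then $\mu_I$ is the unit mass at $z_I$.
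\item[(iii)] $a(v,w)=0$ unless the padding of $w$ is zero. For all $v$ and $I$, the marginal of $a(v,\cdot)$ on $(w_i)_{i\in I}$ equals $h_v\mu_I$.
\end{enumerate}
\end{definition}

These are linear equations with coefficients in $\{0,\pm1\}$. By \eqref{eq:size} they have at most $n+(R+1)^\ell2^{b\ell}\le2n$ unknowns. So $\A$ is empty or an affine space, and it can be computed in polynomial time. It is supported on $2^{p+Rg}\le n^{3/4}$ coordinates. It contains $a_\pi$ for every solution $\pi$, as one sees by taking the $\mu_I$ to be unit masses.

To prove a converse, we must deduce that the $\mu_I$ are nearly sparse from the fact that their images under a hash of constant length are. The danger is cancellation, and the map $\psi$ is there to prevent it.

\begin{lemma}[Hashing]\label{lem:hash}
Let $|I|\le\ell$, $\mu\in\R^{\Sigma^I}$ and $1\le s\le D$. For at least a $9/16$ fraction of all $v$,
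\[\|\tail_s(\mu)\|_\infty\le2\,\|\tail_s(h_v\mu)\|_1.\]
\end{lemma}

\begin{proof}
We may assume that $\mu$ has more than $s$ nonzero entries. For independent uniform $\xi_i\in\F_2^{2b}$, define a random sign vector on $\Sigma^I$ by $\chi(u)=(-1)^{\sum_{i\in I}\xi_i\cdot\psi(u_i)}$. We claim that for all $\nu\in\R^{\Sigma^I}$,
\begin{equation}\label{eq:moments}
\E\langle\nu,\chi\rangle^2=\|\nu\|^2,\qquad\E\langle\nu,\chi\rangle^4\le3^{|I|}\|\nu\|^4.
\end{equation}
The identity holds because $\psi$ is injective. For distinct $u,u'\in\Sigma$, the sum $\psi(u)+\psi(u')$ determines $u+u'$. It also determines $uu'$, since $u^3+u'^3=(u+u')^3+uu'(u+u')$. So it determines $\{u,u'\}$. Four values of $\psi$ therefore sum to zero only if they are equal in pairs, which proves the inequality for $|I|=1$. For larger $I$, write $\langle\nu,\chi\rangle=\sum_{u\in\Sigma}(-1)^{\xi_i\cdot\psi(u)}Y_u$ for one $i\in I$. Averaging over $\xi_i$ first gives
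\[\E\langle\nu,\chi\rangle^4\le3\,\E\Big(\sum_uY_u^2\Big)^2\le3\Big(\sum_u(\E Y_u^4)^{1/2}\Big)^2,\]
and \eqref{eq:moments} follows by induction.

Let $X$ be a matrix whose rows are $m$ independent copies of $\chi$. If $B$ has $s+1$ orthonormal columns, then \eqref{eq:moments} gives
\[\E\big\|\tfrac1mB^\top X^\top XB-\mathrm{Id}\big\|_{\mathrm{Frob}}^2\le(s+1)^23^\ell/m\le1/16.\]
So with probability at least $3/4$ we have $\|X\nu\|^2\ge(m/2)\|\nu\|^2$ on the range of $B$. Take for $B$ the top $s+1$ left singular vectors of a fixed matrix $Y$. This shows that $\sigma_{s+1}(XY)\ge\sqrt{m/2}\,\sigma_{s+1}(Y)$ with probability at least $3/4$. Apply this to $Y=\operatorname{diag}(\mu)$, and then, with an independent copy $X'$, to $Y=\operatorname{diag}(\mu)X^\top$. With probability at least $9/16$,
\begin{equation}\label{eq:sv}
\sigma_{s+1}\big(X'\operatorname{diag}(\mu)X^\top\big)\ge(m/2)\,\|\tail_s(\mu)\|_\infty.
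\end{equation}

The matrices $X$ and $X'$ use at most $2m\ell=g$ vectors $\xi_i$ in all. We take these to be distinct members of the list $\eta_1,\dots,\eta_g$ given by a uniform $v$. Then column $u$ of each matrix depends on $u$ only through $(h_v(u_i))_{i\in I}$. So the matrix in \eqref{eq:sv} is a combination of rank-one $m\times m$ sign matrices, with the entries of $h_v\mu$ as coefficients. Each of these matrices has operator norm $m$. Removing the $s$ largest terms shows that the left side of \eqref{eq:sv} is at most $m\|\tail_s(h_v\mu)\|_1$.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
Suppose that $a\in\A$, $\|a'\|_0\le C2^p$ and $\|a'-a\|_1\le1/n$. Then there is a solution. If moreover $\|a'\|_0\le2^p$, then $\|a'-a_\pi\|_1\le\|a'-a\|_1$ for some solution $\pi$.
\end{lemma}

\begin{proof}
Let $(\mu_I)$ witness that $a\in\A$. At least $3/4$ of the fibers of $a'$ have at most $D$ nonzero entries. For these $v$, condition (iii) gives $\|\tail_D(h_v\mu_I)\|_1\le1/n$. Since $3/4+9/16>1$, Lemma~\ref{lem:hash} gives, for every $I$,
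\begin{equation}\label{eq:tails}
\|\tail_D(\mu_I)\|_\infty\le2/n,\qquad\text{and so}\qquad\|\tail_D(\mu_I)\|_1\le2^{b\ell+1}/n<(8D)^{-D}.
\end{equation}

Let $S(I,\theta)=\{u:|\mu_I(u)|\ge\theta\}$, and write $\theta'=\theta/(8D)$. Start from $(I,\theta)=(\emptyset,1)$, where $|S(I,\theta)|=1$. While there is a set $J$ of at most $D$ blocks with
\[|S(I\cup J,\theta')|>|S(I,\theta)|,\]
replace $(I,\theta)$ by $(I\cup J,\theta')$. After $D$ moves we would have $|I|\le\ell$ and more than $D$ entries of modulus at least $(8D)^{-D}$, contrary to \eqref{eq:tails}. So the process stops with $|I|\le\ell-D$, $\theta'\ge(8D)^{-D}$ and $1\le|S(I,\theta)|\le D$.

Fix $J$ with $|J|\le D$. Call a point of $\Sigma^{I\cup J}$ \emph{heavy} if it lies in $S(I\cup J,\theta')$, and \emph{light} otherwise. By \eqref{eq:tails}, the sum of $|\mu_{I\cup J}|$ over the light points is at most $(D+1)\theta'\le\theta/4$. By (i), each $u\in S(I,\theta)$ therefore has a heavy extension. Because the process has stopped, it has exactly one, which we call $u^J$, and there are no other heavy points. In particular $|\mu_{I\cup J}(u^J)|\ge3\theta/4$.

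For $i\in J$, the restriction of $u^J$ to $I\cup\{i\}$ receives the mass of $u^J$ and of light points only. Its mass has modulus at least $\theta/2\ge\theta'$, so this restriction is $u^{\{i\}}$. Thus all the $u^J$ are restrictions of a single assignment $\pi^u\in\Sigma^R$. Each clause lies within some three blocks, so (ii) shows that $\pi^u$ satisfies $\varphi$.

Some $\pi^u$ extends $z$. Otherwise, choose for each $u$ a pinned block where $\pi^u$ differs from $z$, and let $J$ consist of these blocks. Only light points then restrict to $z_J$, so $|\mu_J(z_J)|\le1/4$, contrary to (ii). This proves the first assertion.

Now suppose that $\|a'\|_0\le2^p$. Every fiber of $a$ sums to $1$. So every fiber of $a'$ has exactly one nonzero entry, say at $w(v)$, and
\begin{equation}\label{eq:fiber}
|a'(v,w(v))-1|\le\|a'(v,\cdot)-a(v,\cdot)\|_1\le1/n.
\end{equation}
Lemma~\ref{lem:hash} with $s=1$ shows that $S(I,\theta)$ is a single point $u$, so $\pi=\pi^u$ is a solution. For each $i$, the sum of $|\mu_{\{i\}}|$ away from $\pi_i$ is at most $1/4$. On the other hand, (iii) and \eqref{eq:fiber} show that $h_v\mu_{\{i\}}$ has mass at least $1-2/n$ at $w(v)_i$. Hence $w(v)_i=h_v(\pi_i)$. The padding of $w(v)$ is zero, because $a(v,w(v))\ne0$. So $w(v)=w_\pi(v)$, and summing the first inequality of \eqref{eq:fiber} over $v$ finishes the proof.
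\end{proof}

\begin{proof}[Proof of the main theorem]
Let $\varphi$ have $N$ variables and at most one satisfying assignment. Take $Z=\emptyset$, and take $b,R,n$ that satisfy $Rb\ge N$ and \eqref{eq:size}. We choose their values at the end. Fill the blocks with dummy variables that unit clauses force to zero.

Compute $\A$, and reject if it is empty. Otherwise apply Lemma~\ref{lem:embed} to its direction space, and condition on the conclusions of that lemma. Let $a^\circ$ be the indicator of the points $(v,0)$ with $\eta_1=\dots=\eta_g=0$. These $2^{p-2bg}$ points lie on the graph of every $w_\pi$. The instance is $F$ together with
\begin{equation}\label{eq:instance}
y=y_\A-F^{-1}a^\circ,\qquad k=2^p(1-2^{-2bg}),\qquad t=2^q.
\end{equation}
Then $n^\gamma/4\le k\le n^\gamma$. Since $2^{-2bg}\ge n^{-1/20}$, we also have
\begin{equation}\label{eq:product}
\alpha^2kt\le(1+n^{-1/9})^2(1-2^{-2bg})\le1-2^{-2bg-1}.
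\end{equation}

\emph{Satisfiable formulas meet the promise.} If $\pi$ satisfies $\varphi$, put $\hx=a_\pi-a^\circ$ and $e=-Ha_\pi$. Then $y=F^{-1}\hx+e$ and $\|(\hx,e)\|\le n$. By \eqref{eq:comb}, $(\hx,e)\in\M_{k,t}$.

\emph{A valid output implies satisfiability.} Let $(a,e')\in\M_{Ck,\,n/10^4}$ have residual $\rho\le n^{-2}$. This covers every valid output, since $t=o(n)$. The vector $a'=a+a^\circ$ has at most $C2^p\le C\sqrt n$ nonzero entries, and $(a',e')$ has residual $\rho$ for $y_\A$. By Lemma~\ref{lem:embed}, some point of $\A$ is within $L_2$ distance $\sqrt n\rho$ of $a'$, and hence within $L_1$ distance $n\rho\le1/n$. By Lemma~\ref{lem:round}, $\varphi$ is satisfiable.

If also $\|a\|_0\le k$, then $\|a'\|_0\le2^p$. The same lemma and the uniqueness of $\pi$ then give $\|a-\hx\|\le n\rho$. So the instance of a satisfiable formula is isolated.

We can therefore decide $\varphi$ by running a decoder for its allotted time and checking the sparsity and residual of its output.

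\emph{An approximation also decides $\varphi$.} Suppose that we are given $a$ with $\|a-\hx\|\le\|\hx\|/10=\sqrt k/10$. Rounding $a+a^\circ$ to $\{0,1\}$ gives $a_\pi$ with at most $k/25$ wrong entries. From it we read off a function $w$ that equals $w_\pi$ on at least $96\%$ of all $v$. For each $v_0$, the majority value of $w(v+v_0)+w(v)$ is $w_\pi(v_0)$. The map $w_\pi$ determines every $\psi(\pi_i)$ and thus $\pi$, which we test against $\varphi$.

\emph{Parameters.} Let $\delta$ be as in Theorem~\ref{thm:unique}. The implied constants below depend only on $C$ and $\gamma$.

For part 1, take $b=R=\lceil\sqrt N\rceil$, and let $n$ be the least power of $4$ that is at least $2^{20bg/\gamma}$. Then \eqref{eq:size} holds and $\log^2n=O(N)$. A decoder with running time $O(n^{c\log n})$ decides $\varphi$ in time $2^{O(cN+\sqrt N)}$. This is $O(2^{\delta N})$ when $c$ is small, a contradiction.

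For part 2, let $b$ be the largest integer with $2^{-2bg-1}\ge\epsilon$, so that $b=\Theta(\log(1/\epsilon))$ for small $\epsilon$. Take $R=\lceil N/b\rceil$ and $n=2^{4Rg}$. For large $N$, \eqref{eq:size} holds, $\log n=O(N/\log(1/\epsilon))$, and \eqref{eq:product} gives $\alpha^2kt\le1-\epsilon$. The total time is
\[n^{O(1)}+O\big(n^{c\log(1/\epsilon)}\big)=2^{O(N/\log(1/\epsilon))}+2^{O(cN)}.\]
This is again $O(2^{\delta N})$ when $c$ and $\epsilon$ are small.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{A fixed transform}

The values $z$ appear only on the right-hand sides of the equations in Definition~\ref{def:A}. So the nonempty spaces $\A$ obtained from different $z$ are translates of one subspace, and one matrix $F$ can serve them all.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $N$ be a power of $2$. A 3-CNF with $N$ variables and at most $N\log N$ clauses has a description $z$ of $O(N\log^2N)$ bits. By sorting, a multitape Turing machine can check an assignment against $z$ in time $N^{1+o(1)}$. A computation of time $T$ has circuits of size $O(T\log T)$ \cite{PF}. Introducing a variable for each gate gives a single 3-CNF $\varphi$ on $N^{1+o(1)}$ variables with the following property: $z$ extends to a satisfying assignment of $\varphi$ exactly when the formula it describes is satisfiable.

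Place the bits of $z$ in pinned blocks of their own, padding with zeros. Take $b=R=N^{1/2+o(1)}$ and $\gamma=1/2$, and choose $n$ as in part 1 above. There are at most $2^{Rb}\le n^{\log n}$ values of $z$. So Lemma~\ref{lem:embed} supplies one matrix $F_n$ whose conclusions hold for all of them. Define $k_n$, $t_n$ and $y$ by \eqref{eq:instance}. Only $y$ depends on $z$.

As before, $y$ meets the promise if the formula described by $z$ is satisfiable. Otherwise $\A$ is empty or no valid output exists. Since $\log n=N^{1/2+o(1)}$, circuits of size $O(n^{(\log n)^{0.99}})$ would decide these formulas in size $2^{o(N)}$.

For every $\delta>0$, the sparsification lemma \cite{IPZ} writes any 3-CNF on $N$ variables, in time $2^{\delta N}N^{O(1)}$, as a disjunction of at most $2^{\delta N}$ 3-CNFs with $O_\delta(N)$ clauses each. Padding $N$ to a power of $2$ at most doubles it. So 3-SAT would have circuits of size $O(2^{2\delta N})$ for every $\delta>0$, contrary to non-uniform ETH.
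\end{proof}

\subsection{A matching algorithm}

The algorithm repeatedly halves its error by guessing a short sketch of it, following Maurey's empirical method \cite{Pis}. Sketches with $O(K\log n)$ terms always suffice, but using them at every scale would cost an extra logarithm in the exponent. We show that they are needed at only $O(K)$ scales.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Start from $(0,0)$, and consider the scales $\delta=\Delta,\Delta/2,\dots$ that are at least $400\tau$. Suppose that $(a',e')\in\M_{k,t}$ is within $\delta$ of $(\hx,e)$. We show how suitable guesses give a $k$-sparse vector within $\delta/4$ of $\hx$. The same argument, with the two bases exchanged, gives a $t$-sparse vector within $\delta/4$ of $e$. Together these halve the error.

\emph{Sketches.} The vector $d=e-e'$ has $\|d\|_1\le\sqrt{2t}\,\delta$. So it is a convex combination of $0$ and the vectors $2\sqrt{2t}\,\delta\,\omega\one_j$, where $\omega^4=1$. An \emph{$M$-sketch} is an average $\tilde d$ of $M$ of these $4n+1$ vectors. For any sketch we can compute
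\[u(\tilde d)=F(y-e'-\tilde d)=\hx+F(d-\tilde d)+F\beta.\]
Put $\Lambda=\sqrt{8K}$. The image under $F$ of each of the $4n+1$ vectors has $L_\infty$ norm at most $\Lambda\delta/\sqrt k$. Drawing the terms of a sketch independently, with mean $d$, gives three facts.
\begin{enumerate}
\item[(A)] $\|Fd\|_\infty\le\Lambda\delta/\sqrt k$.
\item[(B)] By Hoeffding's inequality and a union bound, some $O(K\log n)$-sketch has $\|F(d-\tilde d)\|_\infty\le\delta/(400\sqrt k)$.
\item[(C)] For every set $J$ of at most $2k$ indices, some $O(K)$-sketch has $\|(F(d-\tilde d))_J\|\le\delta/100$. Indeed, the expected squared norm is at most $2\Lambda^2\delta^2/M$.
\end{enumerate}

\emph{Crowded scales.} Call $\delta$ \emph{crowded} if the entries of $\hx$ of modulus at most $4\Lambda\delta/\sqrt k$ have total $L_2$ norm greater than $\delta/100$. For one entry, the sum of $|\hx_i|^2/\delta^2$ over the scales at which it is counted is at most $\frac43\cdot16\Lambda^2/k$. Summing over the at most $k$ nonzero entries shows that there are $O(\Lambda^2)=O(K)$ crowded scales.

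\emph{Locating the coefficients.} At a crowded scale use the sketch from (B), and put $\lambda=\delta/(400\sqrt k)$. At any other scale use $\tilde d=0$, and put $\lambda=\Lambda\delta/\sqrt k$. In both cases $\|F(d-\tilde d)\|_\infty\le\lambda$, and the entries of $\hx$ of modulus at most $4\lambda$ have norm at most $\delta/100$.

Let $J$ index the $2k$ largest entries of $u(\tilde d)$. (If $2k>n$, take $J=[n]$, and the bound below is trivial.) At least $k$ indices of $J$ lie outside the support of $\hx$, and one of them has $|(F\beta)_j|\le\tau/\sqrt k$. So every entry of $u(\tilde d)$ outside $J$ has modulus at most $\lambda+\tau/\sqrt k$, and
\[|\hx_i|\le2\lambda+\tau/\sqrt k+|(F\beta)_i|\qquad\text{for }i\notin J.\]
The entries of $\hx$ outside $J$ that exceed $4\lambda$ therefore have norm at most $4\tau$. Hence $\|\hx_{J^c}\|\le\delta/100+4\tau\le\delta/50$.

\emph{Estimating them.} Now take the sketch $\tilde d'$ that (C) provides for this $J$. Then
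\[\|u(\tilde d')_J-\hx\|\le\delta/50+\delta/100+\tau\le\delta/25.\]
Keeping only the $k$ largest entries at most doubles the distance to $\hx$. The result is within $2\delta/25<\delta/4$ of $\hx$, as required.

The algorithm tries every choice of the $O(K)$ crowded scales, for each of the two bases, and every choice of sketches. There are $O(1+\log(\Delta/\tau))$ scales. Each has $n^{O(K)}$ choices in (C), and each crowded scale has $n^{O(K\log n)}$ further choices in (B). This gives the stated running time. On the branch where all choices are correct, the final error is at most $400\tau$.
\end{proof}

\end{document}
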